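# ALMOST EVERYWHERE LOCAL SUFFICIENCY OF THE MAXIMUM PRINCIPLE FOR STRONGLY CONVEX SYSTEMS: THE THRESHOLD $C^{3/2}$ IN DIMENSIONS 2, 3 AND 4

Claude

*Autonomous unpublished manuscript*

The maximum principle was put forward in [1] as a conjectural sufficient condition for local optimality (see [3] for the history). Boltyanskiy [2] proved that it is necessary, using only one continuous derivative of the dynamics in the phase variables. Local sufficiency is classical when there are two such derivatives and the velocity sets are smooth and strongly convex. With fewer derivatives an individual extremal can branch, or fail to be optimal on arbitrarily short arcs [4]. This note asks how many derivatives are needed for *almost every* extremal to be locally optimal.

For time-optimal problems in $\mathbb R^n$, $n\ge2$, with smooth strongly convex velocity sets that depend on the phase point with regularity $C^{1,\alpha}$, we prove the following about extremals with positive Hamiltonian.

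* If $\alpha>1/2$, there is exactly one volume-preserving flow of extremals (Theorem 1).
* If $\alpha>\max(1/2,\,1-2/n)$, almost every extremal of this flow is locally time-optimal. If $\alpha>1-1/n$, it is also the only extremal with its initial data (Theorem 3).
* If $\alpha<1/2$, there are systems in which, for almost all initial data, no extremal is optimal on any initial interval (Theorem 4).

Thus for $n=2,3,4$ the threshold is three halves of a derivative. We do not decide the case $\alpha=1/2$, nor local optimality for $n\ge5$ and $1/2<\alpha\le1-2/n$.

The theory of flows of Sobolev and $BV$ fields [5, 6] does not apply here, because the adjoint equation is only Hölder continuous. The closest earlier result is that of Champagnat and Jabin [7], who constructed the flow of Newton's equation in any dimension for bounded forces of class $H^{3/4}$. Our method lowers their exponent to any $s>1/2$ (Theorem 2).

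Consider the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U. \tag{1}$$
Here $U$ is a compact metric space, $f$ and $f_x$ are continuous, $|f|\le C(1+|x|)$, and controls are measurable. Put $H(x,\psi)=\max_u\psi\cdot f(x,u)$. We call (1) *strongly convex of class* $C^{1,\alpha}$, $0\le\alpha<1$, if for $\psi\ne0$:

* $H$ is infinitely differentiable in $\psi$, and $H_{\psi\psi}$ has rank $n-1$;
* $H$ and all its $\psi$-derivatives are locally of class $C^{1,\alpha}$ in $(x,\psi)$.

An example is $f=f_0(x)+\sum_{i=1}^n u_if_i(x)$, $|u|\le1$, where the fields are $C^{1,\alpha}$ and $f_1,\dots,f_n$ are linearly independent. This includes Riemannian geodesics and navigation in a wind of any strength.

The relations of the maximum principle take the form
$$\dot x=H_\psi,\qquad \dot\psi=-H_x. \tag{2}$$
Along their solutions $H$ is constant. An *extremal* will mean a solution in $\Omega=\{H>0\}$. Every extremal extends to all times and is generated by a measurable maximizing control. It is *locally optimal* if each instant is interior to an interval on which $x(t)$ is the unique fastest trajectory of (1) between its endpoints.

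A finite measure $P$ on a space of curves has *bounded compression* if $P\{\gamma(t)\in E\}\le C\operatorname{mes}E$ for all $t$ and all Borel sets $E$.

Most of the work concerns an auxiliary system, to which (2) will be reduced:
$$\dot y=A(t,y,q),\qquad \dot q=B(t,y,q),\qquad t\in[0,1],\quad z=(y,q)\in\mathbb T^m\times\mathbb R^m. \tag{3}$$
The field $b=(A,B)$ is Borel and divergence free in $z$. The component $B$ is bounded. The component $A$ is bounded for bounded $q$, is uniformly Lipschitz in $z$, and satisfies $A_qv\cdot v\ge c|v|^2$ with $c>0$.

Put $\lambda_k=2^k$. Let $b=\sum_{k\ge0}b_k$ be the usual smooth dyadic decomposition in $y$, so that for $k\ge1$ the frequencies of $b_k=(A_k,B_k)$ satisfy $\lambda_k/2\le|\omega|\le2\lambda_k$. Write $b^j=\sum_{k\le j}b_k$. We assume, for all multi-indices $\mu,\nu$,
$$|\partial_y^\mu\partial_q^\nu A_k|\le C_{\mu\nu}\lambda_k^{|\mu|-3/2},\qquad |\partial_y^\mu\partial_q^\nu\,\partial_q B_k|\le C_{\mu\nu}\lambda_k^{|\mu|-1/2}, \tag{4}$$
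with no bound imposed on the undifferentiated $A_0$. We also assume, for some $s\in(1/2,1)$,
$$e_k([0,1])\le C\lambda_k^{-2s},\qquad\text{where}\quad e_k(I)=\int_I\int_{\mathbb T^m}\sup_q|B_k|^2\,dy\,dt. \tag{5}$$

Fix $0<\beta<s-1/2$ and $0<\delta\le1$. Choose $\varepsilon>0$ so that
$$(1+\beta)(1-\varepsilon)\ge1,\qquad 2\beta+3\varepsilon\le2s-1,$$
and put $j(k)=\lfloor(1-\varepsilon)k\rfloor$.

For functions on an interval $I$ define
$$\|h\|_I=\sup\Big(\sum_i\Big|\int_{J_i}h\,dt\Big|^2\Big)^{1/2},\qquad |\xi|_*=\sup_I|\xi|+\operatorname{Var}_I\xi .$$
The first supremum is over finite families of non-overlapping subintervals. Integration by parts gives $\|\xi h\|_I\le|\xi|_*\|h\|_I$. If $I$ is divided into intervals $I_i$, then
$$\sum_i\|h\|_{I_i}^2\le\|h\|_I^2,\qquad \|h\|_I\le\sum_i\|h\|_{I_i}. \tag{6}$$

For a continuous curve $\gamma=(y,q)$ put $a_0(\gamma,I)=|I|$ and, for $k\ge1$,
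$$a_k(\gamma,I)^2=\lambda_k^2\int_{\mathbb R^m}\big\|B_k(t,y(t)+v/\lambda_k,q(t))\big\|_I^2\,W(v)\,dv,\qquad W(v)=(1+|v|)^{-m-\delta}.$$
This quantity controls the time integral of $\partial_yB_k$ near $\gamma$. A solution $\gamma$ of (3) is *tame* if $a_k(\gamma,I)=O(\lambda_k^{-\beta})$ and $\sum_k B_k(t,\gamma(t))$ converges to $B(t,\gamma(t))$ in $L^1(I)$. We shall often omit the arguments $t$ and $I$.

**Lemma 1.** *Let $k\ge1$, $\lambda=\lambda_k$, and let $\tilde\gamma=\gamma+(\xi,\eta)$ be another continuous curve.*

*(a) Let $g(t,y,q)=\int\kappa(-v)B_k(t,y+v/\lambda,q)\,dv$, where $\kappa$ is a fixed matrix-valued Schwartz function. (For example, $g=\lambda^{-|\mu|}\partial_y^\mu B_k$.) Then*
$$\|g(y+\xi,q)\|_I\le C\lambda^{-1}a_k(\gamma)\,(1+\lambda|\xi|_*)^{(m+1+\delta)/2}. \tag{7}$$

*(b) If $\lambda|\xi|_*\le C_0$, then, with $C$ depending on $C_0$,*
$$a_k(\tilde\gamma)\le Ca_k(\gamma)+C\lambda^{1/2}\int_I|\eta|, \tag{8}$$
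$$\|B_k(\tilde\gamma)-B_k(\gamma)\|_I\le Ca_k(\gamma)|\xi|_*+C\lambda^{-1/2}\int_I|\eta|. \tag{9}$$

*(c) Two tame solutions that agree at one instant coincide.*

**Proof.** Write $h_v(t)=B_k(t,y+v/\lambda,q)$. Then $g(y+\xi,q)=\int\kappa(\lambda\xi-v)h_v\,dv$.

Suppose first that $\lambda\operatorname{Var}\xi\le C_0$, and let $v_0$ be a value of $\lambda\xi$. Then $|\kappa(\lambda\xi-v)|_*\le C(1+|v-v_0|)^{-2m-2}$, whence
$$\|g(y+\xi,q)\|_I^2\le C\int\|h_v\|_I^2\,(1+|v-v_0|)^{-2m-2}\,dv. \tag{10}$$
The weight here is at most $(1+|v_0|)^{m+\delta}W(v)$. In general, divide $I$ into at most $1+\lambda|\xi|_*$ intervals on which $\lambda\operatorname{Var}\xi\le1$. Apply (10) on each, and use (6) and the Cauchy–Schwarz inequality. This gives (7).

In (b), replacing $q+\eta$ by $q$ produces the terms containing $\eta$, by (4). To obtain (8), apply (10) to $\xi+v'/\lambda$ and integrate against $W(v')$. The convolution of $W$ with $(1+|v|)^{-2m-2}$ is at most $CW$, so (8) follows. To obtain (9), apply (7) in the formula
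$$B_k(y+\xi,q)-B_k(y,q)=\int_0^1\partial_yB_k(y+\sigma\xi,q)\,\xi\,d\sigma .$$
Note that (9) holds trivially for $k=0$.

For (c), let $I$ be a short interval containing an instant of agreement, and let $r=\sup_I|\tilde\gamma-\gamma|$. Then $r\le C|I|$ and $|\xi|_*\le C|I|r$. To estimate $\eta$, use (9) for the frequencies with $\lambda_kr\le1$. For the others, (7) bounds the integral of $B_k$ along either curve by $C\lambda_k^{-1-\beta}$. Thus $r\le C|I|r+Cr^{1+\beta}$, and $r=0$ when $I$ is short. ∎

The next lemma gains almost half a derivative along solutions of a truncated field, provided they behave well at the lower frequencies. The flow of $b^j$ preserves volume. Its solutions therefore carry a measure $dZ$, equal to Lebesgue measure on their values at any one instant.

**Lemma 2.** *There is $\theta_0>0$ with the following property. Let $k$ be large, $j=j(k)$ and $|I|\le\theta_0$. Let $\Gamma$ be a Borel set of solutions of $\dot z=b^j$ on $I$, each satisfying $|q|\le R$ and $\sum_{l=1}^ja_l(Z,I)\le1$. Then*
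$$\int_\Gamma a_k(Z,I)^2\,dZ\le E_k(I):=C_R\,k^2\big(\lambda_k^{1+\varepsilon}e_k(I)+\lambda_k^{-2}|I|\big).$$

By (5), the sum over any partition of $[0,1]$ satisfies
$$\sum_IE_k(I)\le C\lambda_k^{-2\beta-\varepsilon}. \tag{11}$$

**Proof.** Put $\lambda=\lambda_k$ and $\rho=\lambda^{\varepsilon-1}\le\lambda_j^{-1}$. We first show that near a member $Z=(y,q)$ of $\Gamma$ the flow is uniformly smooth after rescaling.

Let $J=[t_J,t_J+\ell]\subset I$ with $\ell\ge\rho$, and set
$$V(t,\xi)=\int_{t_J}^t\big[B^j(y+\xi,q)-B^j(y,q)\big]\,dt' ,$$
where $\xi$ is held constant in the integral. Then $V(t,0)=0$. By (7), for $|\xi|\le\rho$ and $|\mu|\ge1$,
$$|\partial_\xi^\mu V|\le C\sum_{l\le j}\lambda_l^{|\mu|-1}a_l(Z)\le C\rho^{1-|\mu|}.$$
Write a neighbouring solution as $Z+(\xi,\eta)$ and substitute
$$\xi=\rho X,\qquad \eta=V(t,\xi)+(\rho/\ell)Y,\qquad t=t_J+\ell\hat t.$$
At each instant this change of variables has constant Jacobian. The equations become
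$$\frac{dX}{d\hat t}=\frac\ell\rho\big[A^j(y+\xi,q+\eta)-A^j(y,q)\big],$$
$$\frac{dY}{d\hat t}=\frac{\ell^2}\rho\big[B^j(y+\xi,q+\eta)-B^j(y+\xi,q)\big]-\ell\,V_\xi\frac{dX}{d\hat t}.$$

Both right sides vanish at the origin. Since $\rho\lambda_j\le1$ and $\rho\le\ell$, (4) shows that on the unit ball, in every $C^N$ norm, the first is $O(1)$ and the second is $O(\ell)$. The $X$-derivative of the first is $O(\ell)$, and its $Y$-derivative is $A^j_q$. For large $j$ the symmetric part of $A_q^j$ is at least $c/2$.

Consequently, on a ball of fixed radius, the flow between any two instants $\hat t_1,\hat t_2$ is bounded in every $C^N$. So is the mean velocity
$$\Psi=\frac{X(\hat t_2)-X(\hat t_1)}{\hat t_2-\hat t_1},$$
regarded as a function of $(X,Y)(\hat t_1)$. Moreover, $\partial_Y\Psi$ differs by $O(\ell)$ from a time average of $A_q^j$. Hence, if $\theta_0$ is small,
$$|\partial_Y(\omega\cdot\Psi)|\ge \tfrac c4|\omega|\qquad(\omega\in\mathbb R^m). \tag{12}$$

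Now let $g$ be a component of a fixed $y$-translate of $B_k$, multiplied by a smooth cutoff in $q$ equal to $1$ for $|q|\le R$. Measure deviations by
$$|(\xi,\eta)|_\ell=\rho^{-1}\max(|\xi|,\ell|\eta|),$$
which is comparable to $|(X,Y)|$. Let $\Gamma(J,\sigma)$ consist of the solutions of $\dot z=b^j$ whose distance at time $t_J$ from some member of $\Gamma$ is less than $\sigma$. Put
$$Q(J,\sigma)=\int_{\Gamma(J,\sigma)}\Big|\int_Jg(t,Z(t))\,dt\Big|^2dZ.$$
Divide $J$ into $\lceil\lambda^{\varepsilon/2}\rceil$ equal intervals $J'$. We claim that for each fixed sufficiently small $\sigma$,
$$Q(J,\sigma)\le C\sum_{J'}Q(J',C\sigma)+C_\sigma|J|\lambda^{-4}, \tag{13}$$
where $C$ does not depend on $\sigma$.

Choose a maximal $\sigma$-separated set among the values of $\Gamma$ at $t_J$. Around its points take rescaled bump functions $0\le\chi_i\le1$, equal to $1$ on the balls of radius $2\sigma$ and supported in those of radius $3\sigma$. Then $\sum\chi_i\ge1$ on $\Gamma(J,\sigma)$. The supports have bounded overlap and bounded total volume. Solutions issuing from them belong to every $\Gamma(J',C\sigma)$.

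Integrate $\big|\sum_{J'}\int_{J'}g\big|^2$ against $\sum\chi_i$. Pairs of equal or adjacent intervals contribute at most the first term of (13). For instants $t_1,t_2$ in non-adjacent intervals, consider
$$\int\chi_i\;g(t_1,Z(t_1))\,g(t_2,Z(t_2))\,dZ. \tag{14}$$
Use the coordinates $(X,Y)(\hat t_1)$ attached to the centre of $\chi_i$, and expand the last factor in its Fourier series in $y$. There are $O(\lambda^m)$ terms. For fixed $X$, the phase of a term is $\rho(\hat t_2-\hat t_1)\,\omega\cdot\Psi$ plus a constant, and
$$\rho\,|\hat t_2-\hat t_1|\,|\omega|\ge\tfrac14\lambda^{\varepsilon/2}.$$
All other factors have bounded $Y$-derivatives of every order. In particular this is true of $g(t_1,Z(t_1))$, whose $y$-argument is fixed. By (12), repeated integration by parts in $Y$ bounds (14) by $C_\sigma\lambda^{-4}\operatorname{mes}(\operatorname{supp}\chi_i)$. This proves (13).

Iterate (13) until the intervals are shorter than $\rho$. At most $2/\varepsilon+1$ steps are needed, so a sufficiently small initial $\sigma$, independent of $k$, is admissible throughout. On the last intervals use the Cauchy–Schwarz inequality and preservation of volume. For every $J\subset I$ we obtain
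$$\int_\Gamma\Big|\int_Jg(Z)\,dt\Big|^2dZ\le C\rho\, e_k(J)+C|J|\lambda^{-4}.$$

Finally, bisect $I$ repeatedly, through $4k$ generations. Any subinterval is a union of at most two intervals from each generation and two remainders of length at most $\lambda^{-4}$. Therefore
$$\|g(Z)\|_I^2\le Ck\sum_J\Big|\int_Jg(Z)\Big|^2+C|I|\lambda^{-4},$$
where $J$ runs over all these generations. Integrate over $\Gamma$, integrate over the translates with weight $W$, and multiply by $\lambda^2$. ∎

**Lemma 3.** *Every measure $P$ of bounded compression on solutions of (3) is concentrated on tame solutions.*

**Proof.** We construct well-behaved curves from most initial points, and then show that $P$-almost every solution consists of such curves. We may assume that $|q|\le R$ on all the solutions considered.

*The construction.* Let $|I|\le\theta\le\theta_0$, where $\theta$ is a small constant. Denote by $Z^j$ the solution of $\dot z=b^j$ equal to $z$ at the left endpoint $t_I$. Put
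$$G_k(I)=\{z:\ a_l(Z^{j(l)},I)\le\theta\lambda_l^{-\beta}\ \text{ for }1\le l\le k\},\qquad G(I)=\bigcap_kG_k(I).$$
We claim that for $z\in G_k(I)$ and $1\le l\le k$,
$$\sup_I|Z^l-Z^{l-1}|\le C_2\theta\lambda_l^{-1-\beta}, \tag{15}$$
$$a_l(Z^i)\le C_1\big(a_l(Z^{j(l)})+|I|\lambda_l^{-1/2}\big)\le2C_1\theta\lambda_l^{-\beta}\qquad(j(l)\le i\le k). \tag{16}$$
The constants are chosen in the order $C_1,C_2,\theta$.

Suppose (15) holds for all indices up to $i$. We have $\lambda_{j(l)+1}^{1+\beta}\ge\lambda_l$. So, if $2C_2\theta\le1$,
$$|Z^i-Z^{j(l)}|\le\lambda_l^{-1},\qquad |\dot y^i-\dot y^{j(l)}|\le C\lambda_l^{-1}+C\lambda_{j(l)+1}^{-3/2}\le C\lambda_l^{-1}.$$
Then (8) gives (16) for this $i$, with $C_1$ independent of $C_2$.

By induction we may therefore use (16) with $i=k-1$ and all $l\le k$. Write $Z^k-Z^{k-1}=(\xi,\eta)$. Consider an initial subinterval on which $r=\sup|(\xi,\eta)|\le\lambda_k^{-1}$. There $|\xi|_*\le C\theta(r+\lambda_k^{-3/2})$, and
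$$\eta(t)=\sum_{l\le k}\int_{t_I}^t\big[B_l(Z^k)-B_l(Z^{k-1})\big]+\int_{t_I}^tB_k(Z^{k-1}).$$
By (7) and (9), $r\le C\theta r+C\theta\lambda_k^{-1-\beta}$, with $C$ independent of $C_2$. Take $C_2=2C$ and $\theta$ small. Then $r\le C_2\theta\lambda_k^{-1-\beta}<\lambda_k^{-1}$. By continuity this holds on all of $I$, which completes the induction.

For $z\in G(I)$ the curves $Z^i$ converge uniformly to a curve $Z_{I,z}$. The derivation of (16) applies to this limit as well. The integral of $B_l(Z^i)$ is $O(\lambda_l^{-1})$ uniformly in $i\ge l$. Hence the limit satisfies
$$\dot y=A(Z_{I,z}),\qquad q(t)-q(t_I)=\sum_l\int_{t_I}^tB_l(Z_{I,z}).$$

*The exceptional sets.* For small $\theta$, (16) allows us to apply Lemma 2 to the curves $Z^{j(k)}$ issuing from $G_{k-1}(I)\cap\{|q|\le R\}$. Thus the part of $G_{k-1}(I)\setminus G_k(I)$ in $\{|q|\le R\}$ has measure at most $\theta^{-2}\lambda_k^{2\beta}E_k(I)$. Since always $a_k\le C\lambda_k|I|$, this set is empty unless $\lambda_k^{1+\beta}|I|\ge\theta/C$.

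Let $\mathcal D_i$ be the partition of $[0,1]$ into intervals of length $2^{-i}$. For large $i$, (11) gives
$$\sum_{I\in\mathcal D_i}\operatorname{mes}\big(\{|q|\le R\}\setminus G(I)\big)\le C\,2^{-i\varepsilon/(1+\beta)}.$$
For large $k$, Lemma 2, (11) and the first inequality in (16) also give
$$\sum_{I\in\mathcal D_i}\int_{G(I)\cap\{|q|\le R\}}a_k(Z_{I,z},I)^2\,dz\le C\lambda_k^{-2\beta-\varepsilon}.$$

By bounded compression and the Borel–Cantelli lemma, for $P$-almost every $\gamma$ there is $i_0$ with two properties. First, $\gamma(t_I)\in G(I)$ for all $I\in\mathcal D_i$, $i\ge i_0$. Second, the curves $Z_I=Z_{I,\gamma(t_I)}$ satisfy
$$\sum_{I\in\mathcal D_i}a_k(Z_I,I)^2\le\lambda_k^{-2\beta}\qquad(i_0\le i\le k). \tag{17}$$
By (5), we may also assume that $\sum B_k(\gamma)=B(\gamma)$ in $L^1$.

*The identification.* Fix such a $\gamma$ and a large $i$. Let $r$ be the supremum of $\sup_I|\gamma-Z_I|$ over all dyadic intervals of length at most $2^{-i}$. Then $r\le C2^{-i}$. Suppose $r>0$, and let $I$ be one of these intervals. The $y$-component $\xi$ of $\gamma-Z_I$ satisfies $|\xi|_*\le C|I|r$. We estimate the $q$-component frequency by frequency.

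By (9), the frequencies with $\lambda_kr\le1$ contribute at most $C|I|r$ in total.

If $\lambda_kr>1$, then $\|B_k(Z_I)\|_I\le C\lambda_k^{-1-\beta}$. To estimate $B_k(\gamma)$, divide $I$ into dyadic intervals $J$ of the largest length not exceeding $\min(|I|,(\lambda_kr)^{-1})$. There are at most $2\lambda_kr$ of them. Either $J=I$, or their generation is at most $k$. On each $J$, (8) applies to the pair $Z_J,\gamma$. Using (7), and then (16) or (17) respectively, we get
$$\|B_k(\gamma)\|_I\le C\sum_J\big(\lambda_k^{-1}a_k(Z_J,J)+\lambda_k^{-1/2}|J|r\big)\le C(\lambda_kr)^{1/2}\lambda_k^{-1-\beta}+C\lambda_k^{-1/2}|I|r.$$

Summing over $k$ and taking the supremum over $I$ gives $r\le C2^{-i}r+Cr^{1+\beta}$. This is impossible for large $i$. Hence $\gamma=Z_I$ on every $I\in\mathcal D_i$, and $\gamma$ is tame by (6) and (16). ∎

We recall how measures of bounded compression are obtained [6]. Mollify a bounded divergence-free Borel field, and carry Lebesgue measure on a bounded set of initial points to the space of curves by the smooth flow. The curves are uniformly Lipschitz, so a subsequence of these measures converges weakly. The limit has the prescribed initial distribution, and its distribution at each instant is at most Lebesgue measure. It is concentrated on solutions of the original equation. To see this, approximate the field in $L^1_{\rm loc}$ by continuous fields and pass to the limit in the integral equation, controlling the errors by the common bound on the distributions.

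**Theorem 1.** *Let (1) be strongly convex of class $C^{1,\alpha}$, with $\alpha>1/2$ and $n\ge2$. There is a measurable family of extremals $Z_z$, $Z_z(0)=z$, defined for almost every $z\in\Omega$, such that the maps $z\mapsto Z_z(t)$ form a one-parameter group preserving Lebesgue measure. Every measure of bounded compression on extremals is concentrated on this family. In particular, the family is unique up to a null set.*

**Proof.** In $\Omega$ we have $\psi\cdot H_\psi=H>0$. Near a given point, rotate the coordinates so that $H_{\psi_1}>0$. Write $x=(\tau,y)$ with $y\in\mathbb R^m$, $m=n-1$, and define $K(\tau,y,q)$ locally by
$$H\big(x,(-K,q)\big)=1.$$
The formula $\psi=h\,(-K,q)$ introduces $C^1$ coordinates $(\tau,y,q,h)$, with $h=H$. The function $K$ and its $q$-derivatives are $C^{1,\alpha}$. Convexity of $H$ in $\psi$ and the rank condition give $K_{qq}>0$. Along extremals,
$$dy/d\tau=K_q,\qquad dq/d\tau=-K_y. \tag{18}$$

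To extend $K$ from a neighbourhood of $(\tau_0,y_0,q_0)$, replace it by $\chi(q)K(\tau,\pi(y),q)+C\varphi(q)$, where:

* $\pi$ is a smooth map of the torus into a small neighbourhood of $y_0$, equal to the identity near $y_0$;
* $\chi$ is a cutoff equal to $1$ on a ball about $q_0$;
* $\varphi$ is smooth, convex, zero near $q_0$ and uniformly convex outside that ball, and its derivatives of each order at least two are bounded.

For large $C$, the extended system (18) satisfies all the assumptions on (3), with $s=\alpha$ and with $\tau$ as time. Cover $\Omega$ by countably many small coordinate neighbourhoods on which the extension leaves $K$ unchanged. Call an extremal *tame* if each of its interior arcs that lies in one of these neighbourhoods, over a $\tau$-interval with rational ends, is a tame solution of (18).

By Lemma 1(c), two tame extremals through one point coincide. Indeed, $h$ is constant and the time is recovered from $dt=d\tau/H_{\psi_1}$.

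Let $P$ have bounded compression on extremals defined on $[-T,T]$. Restrict it to the curves that stay in a given neighbourhood during a given rational time interval and meanwhile traverse a given rational $\tau$-interval. Consider those that cross a hypersurface $\tau=\mathrm{const}$ with $(y,q)$ in a cube of small side $d$. Each spends time at least $d$ in a fixed set of volume $Cd^{2m+1}$. Their measure is therefore at most $Cd^{2m}$. So the induced measure on solutions of (18) has bounded compression. By Lemma 3, $P$-almost every extremal is tame.

The extremals issuing from a compact subset of $\Omega$ remain in another such set for $|t|\le T$. Cut off $H$ outside a neighbourhood of the latter, and apply the construction preceding the theorem. The resulting measure is carried by a $\sigma$-compact set of tame extremals, on which evaluation at time $0$ is injective. Exhausting $\Omega$ and the time axis, we find that almost every $z$ lies on a unique tame extremal $Z_z$, defined for all $t$ and measurable in $z$.

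Tameness is invariant under shifts of time, which gives the group property. Each map of the group, as well as its inverse, carries Lebesgue measure to a measure not exceeding it. Hence each preserves Lebesgue measure. ∎

The same lemmas give the improvement of [7] mentioned above. The force need not be potential or autonomous.

**Theorem 2.** *Let $F:[0,1]\times\mathbb R^m\to\mathbb R^m$ be bounded and Borel, and let $F\in L^2(0,1;H^s_{\rm loc})$ with $s>1/2$. Then the system $\dot y=q$, $\dot q=F(t,y)$ has a measurable family of solutions, one for almost every initial point, which at each instant carries Lebesgue measure to at most a fixed multiple of Lebesgue measure. This family is unique up to a null set.*

**Proof.** We may take $s<1$. Solutions issuing from a bounded set stay bounded, so we may cut off $F$ and regard it as periodic in $y$. Then (4) and (5) hold with $A=q$ and $B=F$. By Lemma 3, the limit measure constructed before Theorem 1 is concentrated on tame solutions. So is the measure induced by any family of the stated kind, restricted to a bounded set of initial points. By Lemma 1(c), a tame solution is determined by its initial point. This gives existence and uniqueness. ∎

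We turn to optimality. Sufficient conditions based on fields of extremals, including the recent ones in [8], use second derivatives of the dynamics. The almost everywhere existence of geodesics on convex hypersurfaces [9] rests on a curvature bound. Neither is available here, and tameness takes their place.

**Theorem 3 (sufficiency of the maximum principle almost everywhere).** *Let (1) be strongly convex of class $C^{1,\alpha}$, $n\ge2$.*

*(a) If $\alpha>\max(1/2,\,1-2/n)$, then $Z_z$ is locally optimal for almost every $z\in\Omega$.*

*(b) If $\alpha>1-1/n$, then for almost every $z\in\Omega$ there is no other extremal through $z$.*

**Proof.** We show that every tame extremal has these properties, provided $\beta$ is close to $\alpha-1/2$ and $\delta$ is small. By Theorem 1, the family $Z_z$ does not depend on this choice. Let $(y,q)$ be a tame solution of (18), and restrict it to a short $\tau$-interval $I$. Constants may depend on the solution, but not on $I$.

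Let $\xi$ be a Lipschitz function on $I$, and put $r=|\xi|_*$. We claim that, under the assumptions of (a) and (b) respectively,
$$\|K(y+\xi,q)-K(y,q)-K_y(y,q)\,\xi\|_I\le Cr^2, \tag{19}$$
$$\|K_y(y+\xi,q)-K_y(y,q)\|_I\le Cr. \tag{20}$$
Put $p=2$ in the first case and $p=1$ in the second. Decompose $K=\sum K_k$ in frequency. The term $K_0$ is smooth in $y$ and satisfies both estimates. For $k\ge1$, Lemma 1(a) applies to all the functions $\lambda_k^{1-|\mu|}\partial_y^\mu K_k$, because $B_k=-\partial_yK_k$ and the frequencies of $K_k$ lie in an annulus.

If $\lambda_kr\le1$, Taylor's formula with integral remainder and (7) bound the contribution of $K_k$ by $Ca_kr^p$. If $M=\lambda_kr>1$, the same bound holds for the terms evaluated at $(y,q)$. These bounds are summable in $k$.

For $M>1$ it remains to estimate the term evaluated at $(y+\xi,q)$. We use both (7) and the pointwise bound $|\partial_y^\mu K_k|\le C\lambda_k^{|\mu|-1-\alpha}$. Since $m+1=n$, this term is at most
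$$Cr^pM^{-p}\min\big(\lambda_k^{-\beta}M^{(n+\delta)/2},\ \lambda_k^{1-\alpha}\big)\le Cr^p\lambda_k^{\,1-\alpha-\vartheta(1-\alpha+\beta)},\qquad \vartheta=\min\Big(1,\frac{2p}{n+\delta}\Big).$$
Here the minimum was bounded by the geometric mean with weights $\vartheta$ and $1-\vartheta$. As $\beta\to\alpha-1/2$ and $\delta\to0$, the exponent tends to $1-\alpha-\min(1/2,p/n)$, which is negative. Summation proves (19) and (20).

For (b), let $(y+\xi,q+\eta)$ be any solution of (18) that meets the given one over $I$. Then $|\xi|_*\le C|I|\sup|(\xi,\eta)|$. By (20), $\sup|\eta|\le C|\xi|_*+C|I|\sup|\eta|$. On a short interval this forces $\xi=\eta=0$.

For (a), take an arc of small duration $T$ about an instant $t_0$, and enlarge the class of competitors to relaxed controls. We use two standard facts [10]. There is a fastest relaxed trajectory $\tilde x$ between the endpoints of the arc, of duration $\tilde T\le T$. Every such trajectory satisfies the maximum principle with a nonzero adjoint vector $\tilde\psi$.

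Thus $\dot{\tilde x}=H_\psi(\tilde x,\tilde\psi/|\tilde\psi|)$ is Lipschitz in time, with a uniform constant. It differs by $O(T)$ from its mean, which equals $(T/\tilde T)(\dot x(t_0)+o(1))$ as $T\to0$. Hence $\tau$ increases along $\tilde x$, and $\tilde x$ is the graph of a function $y(\tau)+\xi(\tau)$ over the same interval $I$. Here $\xi$ vanishes at both ends and $\xi'$ is uniformly small.

For any small $\eta(\tau)$, the covector $(-K(y+\xi,q+\eta),\,q+\eta)$ has $H=1$. Its value on $\dot{\tilde x}$ is therefore at most $1$, so along $\tilde x$
$$dt\ge\big[(q+\eta)\cdot(y'+\xi')-K(y+\xi,q+\eta)\big]\,d\tau. \tag{21}$$
Along the given extremal equality holds, with $\xi=\eta=0$. By (18),
$$K(y+\xi,q+\eta)\le K(y+\xi,q)+y'\cdot\eta+L(|\xi|^2+|\eta|^2),\qquad \int_Iq\cdot\xi'=\int_IK_y(y,q)\,\xi,$$
for a constant $L$. Choose $\eta=\xi'/2L$, integrate (21), and apply (19). Since $|\xi|_*^2\le4|I|\int_I|\xi'|^2$, we get
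$$\tilde T-T\ge\frac1{4L}\int_I|\xi'|^2-C|\xi|_*^2\ge\Big(\frac1{4L}-4C|I|\Big)\int_I|\xi'|^2 .$$
For a short arc it follows that $\xi=0$ and $\tilde T=T$. Equality in (21) then shows that the time parametrizations agree. ∎

Below the exponent $1/2$ the conclusion is reversed, even for the simplest systems. Let $\mathcal C_\alpha$ be the set of positive functions in the $C^{1,\alpha}$-closure of the smooth $2\pi$-periodic functions on $\mathbb R^n$. It is an open subset of a Banach space.

**Theorem 4.** *Let $n\ge2$ and $0\le\alpha<1/2$. For every $c$ in a dense $G_\delta$ subset of $\mathcal C_\alpha$, the system*
$$\dot x=c(x)u,\qquad |u|\le1,$$
*has the following property. For almost every $z$, no extremal issuing from $z$ is time-optimal on any interval $[0,T]$, $T>0$. Consequently, under any measure of bounded compression, almost every extremal is optimal on no interval at all.*

**Proof.** Here $H=c(x)|\psi|$. Let $O_T(c)\subset\mathbb T^n\times\{1\le|\psi|\le2\}$ be the set of initial points of extremals that are optimal on $[0,T]$. If $c_i\to c$ in $C^1$, any sequence of such extremals has a subsequence converging to an optimal extremal for $c$. Hence $O_T(c)$ is compact and its measure is upper semicontinuous in $c$. By Baire's theorem and homogeneity in $\psi$, it suffices to approximate each smooth $c_0$ by functions $c$ for which $\operatorname{mes}O_T(c)$ is arbitrarily small.

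Fix $\epsilon>0$. Choose finitely many small disjoint open balls $D_i$ in the torus, with centres $x_i$, such that slightly smaller concentric balls $D_i'$ cover all but volume $\epsilon$. For small $d>0$, take $\chi_i\in C_c^\infty(D_i\setminus\{x_i\})$ equal to $1$ on $D_i'\cap\{|x-x_i|\ge d\}$. Put $\varphi_i=|x-x_i|^2/2$, choose $\alpha<\alpha'<1/2$, and define
$$\frac1c=\frac1{c_0}+\lambda^{-1-\alpha'}\sum_i\chi_i\cos\lambda\varphi_i .$$
As $\lambda\to\infty$, the functions $c$ converge to $c_0$ in $C^{1,\alpha}$ and stay bounded in $C^{1,\alpha'}$.

For large $\lambda$, the Euclidean curvature of extremal trajectories is bounded in terms of $c_0$ alone. If the balls were chosen small enough, each passage through $D_i$ therefore takes time less than $T/2$ and satisfies $1/2\le\varphi_i''\le3/2$. Primes here denote derivatives in the arc length $\sigma$. The functions $\varphi_i''$ are equicontinuous, uniformly in $\lambda$ and in the extremal.

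Take an extremal issuing from $O_T(c)$. By Liouville's theorem, apart from initial points of measure $C\epsilon$, the point $x(T/2)$ lies in some $D_i'$. Let $\Lambda$ be the corresponding passage through $D_i$. On it $\varphi_i$ has a unique minimum point $x_*\in D_i'$, and there $\psi\cdot(x_*-x_i)=0$.

Choose a smooth field $Y$ with compact support in $D_i$, such that $Y\varphi_i=1$ near $\operatorname{supp}\chi_i$. Move $\Lambda$ by the flow of $Y$ for a small time $h$, and denote the new curve by $x_h$. Its endpoints are unchanged. Its travel time is $T_0(h)+\lambda^{-1-\alpha'}T_1(h)$, where
$$T_0(h)=\int_\Lambda\frac{|x_h'|}{c_0(x_h)}\,d\sigma,\qquad T_1(h)=\int_\Lambda\chi_i(x_h)\,|x_h'|\cos(\lambda\varphi_i(x)+\lambda h)\,d\sigma .$$
This travel time is least at $h=0$. At $h=\pm2\pi/\lambda$ we have
$$T_1(h)-T_1(0)=O(\lambda^{-1}),\qquad T_0(h)-T_0(0)=h\,\frac{dT_0}{dh}(0)+O(\lambda^{-2}).$$
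Using both signs gives $\frac{dT_0}{dh}(0)=O(\lambda^{-1})$. The vanishing of the derivative of the full travel time at $h=0$ now yields
$$\int_\Lambda\chi_i\sin\lambda\varphi_i\,d\sigma=O(\lambda^{\alpha'-1})=o(\lambda^{-1/2}). \tag{22}$$

On the other hand, uniformly over these passages,
$$\int_\Lambda\chi_i\sin\lambda\varphi_i\,d\sigma=\Big(\frac{2\pi}{\lambda\varphi_i''(x_*)}\Big)^{1/2}\Big[\chi_i(x_*)\sin\big(\lambda\varphi_i(x_*)+\tfrac\pi4\big)+o(1)\Big]. \tag{23}$$
Indeed, the part within arc length $N\lambda^{-1/2}$ of $x_*$ gives a truncated Fresnel integral, by equicontinuity of $\varphi_i''$. On the rest, $\varphi_i'$ is monotone and at least $N\lambda^{-1/2}/2$ in absolute value, so integration by parts gives $O(\lambda^{-1/2}/N)$. Let first $\lambda$ and then $N$ tend to infinity.

By (22) and (23), within time $T$ the extremal meets the smooth hypersurface $\psi\cdot(x-x_i)=0$ at a point with $x\in D_i'$ and
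$$|x-x_i|\le d\qquad\text{or}\qquad \big|\sin(\lambda\varphi_i(x)+\pi/4)\big|\le o(1).$$
Moreover, $|\psi|$ stays between two positive constants. This part of the hypersurface has area at most $Cd^{n-1}+o(1)$. The Hamiltonian field is smooth, divergence free and uniformly bounded in the region concerned. So the initial points that reach this part within time $T$ have volume at most $CT$ times its area. Choosing first $d$ small and then $\lambda$ large, we obtain $\operatorname{mes}O_T(c)\le C\epsilon$, with $C$ depending only on $c_0$ and $T$.

The last assertion of the theorem follows by applying the first at all rational instants. ∎

Several ideas in these proofs come from earlier work. For free motion, the gain of half a derivative is the velocity averaging lemma [11], and the use of such averaging to construct flows is due to [7]. Integrating a rough field along a reference curve, as in the definitions of $a_k$ and $V$, follows [12]. Truncating the coefficients at a lower frequency and subdividing time are devices from the theory of wave equations with rough coefficients [13]. The successive removal of bad initial points is modelled on KAM theory. Measures on solutions are used as in [6], and the distinction between uniqueness of a flow and uniqueness of its individual trajectories is studied in [14]. Category arguments for the failure of geodesics to minimize appear in [15].
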